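# Safe Termination of Case-Based Classification Dialogues: A Dichotomy for Additive Similarity Measures on Compact Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A conversational case-based reasoning system can stop asking questions once no further answers could change its solution. McSherry characterized this point for libraries with one case per outcome class. We allow any number of cases per class and score each class by its $t$-th most similar case, a rule that includes nearest-neighbor classification and two-class majority voting among $2t-1$ neighbors. For additive similarity measures that are continuous on compact answer domains, we show that one local property, *$t$-mixability*, governs the problem. If every local measure has it, dominance between weighted blends of cases is necessary and sufficient for safe termination. If even one lacks it, that criterion is no longer necessary and safe termination is coNP-hard, already with two classes and unit weights. For fixed $t$ and any finite set of rational measures that are tabular, piecewise linear or squared differences, the problem is accordingly in P or coNP-complete.

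## 1 Introduction

In conversational case-based reasoning (CCBR), the description of a problem is built up one question at a time [Aha *et al.*, 2001]. Stopping early saves the user effort but may change the solution. McSherry [2003, Theorem 4] showed that a recommendation dialogue can be stopped without this risk exactly when the retrieved cases agree on all unanswered attributes and each of them dominates every case not retrieved. Under the triangle inequality, he also gave a simple test for dominance. His analysis requires a single case per outcome class, and he left other settings as an open problem.

When classes have many cases, the question is essentially that of checking a *sufficient reason* for a nearest-neighbor classifier. The closest results we know are those of Barceló *et al.* [2025], for two classes and three particular distances. For Euclidean distance, the check takes polynomial time for each fixed odd number $k$ of neighbors. For Hamming and $\ell_1$ distance, it takes polynomial time when $k=1$ and is coNP-complete for each odd $k\ge3$. More recently, Shen [2026] used worst-case gaps between pairs of cases to certify retrieval from incomplete time series, obtaining a sufficient condition for the predicted class to be fixed. Cooper and Marques-Silva [2021] proved a dichotomy for a different model, in which one sum of cost functions is compared with a threshold.

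However, CBR systems often use hand-made similarity tables, asymmetric measures, and different measures for different attributes. Results for individual distances do not say which of these admit an exact and efficient termination criterion. We identify the boundary for all additive measures that are continuous on compact answer domains. The positive half of our result draws on known ideas from minimax theory and optimal transport, credited in Section 3. The main new step is the converse: *every* measure outside the class makes the problem coNP-hard.

In Section 2, we define safe termination and show why pairwise dominance is inadequate. In Section 3, we introduce blends of cases and mixable measures. In Section 4, we prove the dichotomy. In Section 5, we determine which finite measures and which smooth convex measures are mixable, and show that the boundary is different for every $t$. Section 6 concludes.

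## 2 CCBR in Classification

### 2.1 Local Similarity Measures

A *local measure* is a function $s:X\times Y\to[0,1]$, where $X$ is the set of possible answers and $Y$ is the set of possible case values. Throughout, $X$ is a nonempty compact metric space and $s(\cdot,y)$ is continuous for each $y$. This holds automatically when $X$ is finite. The *advantage* of $y$ over $z$ under the answer $x$ is
$$\delta(x;y,z)=s(x,y)-s(x,z).$$

We call $s$ *standard* if $X=Y$ and $s(x,y)=1$ exactly when $x=y$. A standard measure is *regular* if $1-s$ satisfies the triangle inequality. Neither property is assumed unless stated.

Each attribute $a$ in a finite set $A$ has a local measure $s_a$ and a weight $w_a>0$. A case $C$ has a value $\pi_a(C)$ for every attribute. A query $Q$ has an answer $\pi_a(Q)$ for each $a$ in some $A_Q\subseteq A$, and
$$Sim(C,Q)=\sum_{a\in A_Q}w_a\,s_a(\pi_a(Q),\pi_a(C)).$$
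A *completion* $Q^+$ extends $Q$ by arbitrary answers for the attributes in $A-A_Q$.

### 2.2 Solutions and Margins

Fix an integer $t\ge1$. The case library is finite and is partitioned into classes, each with at least $t$ cases.

**Definition 1** *For a class $K$, $score(K,Q)$ is the $t$-th largest of the similarities $Sim(C,Q)$, $C\in K$, counted with multiplicity. The solution $sol(Q)$ is the set of classes of maximal score.*

For $t=1$, this is the set of classes of the most similar cases. For two classes and no ties, it is the majority class among the $2t-1$ most similar cases [cf. Patrick and Fischer, 1969; Barceló *et al.*, 2025].

**Definition 2** *The dialogue can be safely terminated at $Q$ with solution $S$ if $sol(Q^+)=S$ for every completion $Q^+$.*

McSherry's setting has $t=1$, one case per class, and $S=sol(Q)$. For distinct classes $K$ and $L$, let
$$margin(K,L)=\min_{Q^+}\,[\,score(K,Q^+)-score(L,Q^+)\,].$$
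The minimum is attained by compactness, so the following is immediate.

**Proposition 1** *Let $S$ be a nonempty set of classes. The dialogue can be safely terminated with solution $S$ if and only if $margin(K,L)\ge0$ for all $K\in S$ and $L\ne K$, with strict inequality when $L\notin S$.*

### 2.3 Is Pairwise Dominance Enough?

Take $t=1$ and $s(x,y)=1-(x-y)^2$ on $[0,1]$, with classes $K=\{D_0,D_1\}$ and $L=\{C\}$. On each of $n$ unanswered attributes of weight 1, the values of $D_0$, $D_1$ and $C$ are $0$, $1$ and $\frac12$. Earlier answers have put both $D_0$ and $D_1$ ahead of $C$ by $(n+1)/4$.

An answer $x$ adds $\frac14-x$ to the lead of $D_0$ over $C$, and $x-\frac34$ to that of $D_1$. The two final leads therefore average $\frac14$ for every completion, and $K$ is already certain to win.

Now suppose the user answers $\frac12$ to every question. After $r<n$ answers, the worst possible final lead of either case is $\frac14-\frac{n-r}2<0$. A system that waits for one case to dominate $C$ asks all $n$ questions, although none is needed.

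## 3 Identifying Dominated Classes

The example suggests comparing averages of cases, as in dominance by mixed strategies in game theory [Pearce, 1984]. A *blend* of a set of cases is a probability distribution $\lambda$ on that set. We write
$$Sim(\lambda,Q)=\sum_C\lambda_C\,Sim(C,Q),\qquad s_a(x,\lambda)=\sum_C\lambda_C\,s_a(x,\pi_a(C)).$$
For two blends, the minimum of $Sim(\lambda,Q^+)-Sim(\mu,Q^+)$ over all completions can be found one attribute at a time. It equals
$$lead(\lambda,\mu)=Sim(\lambda,Q)-Sim(\mu,Q)+\sum_{a\in A-A_Q}w_a\min_x\,[\,s_a(x,\lambda)-s_a(x,\mu)\,].$$

**Definition 3** *For distinct classes $K$ and $L$,*
$$bound(K,L)=\min_{G,R}\ \max_{\lambda,\mu}\ lead(\lambda,\mu),$$
*where $G\subseteq K$ omits exactly $t-1$ cases, $R\subseteq L$ has exactly $t$ cases, $\lambda$ is a blend of $G$, and $\mu$ is a blend of $R$.*

For $t=1$, a positive bound means that each case in $L$ is beaten on every completion by some fixed blend of $K$.

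**Definition 4** *A local measure is $t$-mixable if, for all answers $x_1,x_2$ and every nonempty set $T$ of at most $t$ values, there is an answer $x$ such that*
$$\delta(x;y,z)\ \ge\ \tfrac12\,\delta(x_1;y,z)+\tfrac12\,\delta(x_2;y,z)\qquad\text{for all }y\in T,\ z\in Y.\tag{1}$$

A regular measure is 1-mixable, since $x=y$ satisfies (1). The measure in Section 2.3 is $t$-mixable for every $t$, with $x=(x_1+x_2)/2$.

For $t=1$, Definition 4 is the midpoint form of *nonnegative cross-curvature* of the cost $1-s$, as formulated by Léger *et al.* [2024]. That property is preserved under sums over product domains [Kim and McCann, 2012], and Figalli *et al.* [2011] used it to obtain convexity in economic screening problems. The next proof combines these ideas with a minimax argument in the manner of Fan [1953]. Inequalities between vectors are coordinatewise.

**Theorem 1** *For any local measures, $bound(K,L)\le margin(K,L)$. Equality holds if the measures of all unanswered attributes are $t$-mixable.*

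**Proof** With $G$ and $R$ as in Definition 3,
$$score(K,Q^+)=\min_G\max_{D\in G}Sim(D,Q^+),\qquad score(L,Q^+)=\max_R\min_{C\in R}Sim(C,Q^+).$$
Hence $margin(K,L)=\min_{G,R}M(G,R)$, where
$$M(G,R)=\min_{Q^+}\ \max_{C\in R,\,D\in G}\,[\,Sim(D,Q^+)-Sim(C,Q^+)\,].\tag{2}$$
An average cannot exceed a maximum, so $lead(\lambda,\mu)\le M(G,R)$ for all blends $\lambda$ of $G$ and $\mu$ of $R$. This proves the inequality.

Now assume mixability, fix $G$ and $R$, and put $M=M(G,R)$. Let $u(Q^+)\in\mathbb R^{R\times G}$ have coordinates $Sim(C,Q^+)-Sim(D,Q^+)$, and let
$$U=\{u:\ u\le u(Q^+)\text{ for some completion }Q^+\}.$$
This set is closed because the completions form a compact space. Given completions $Q_1$ and $Q_2$, apply (1) to each unanswered attribute $a$ with $T=\{\pi_a(C):C\in R\}$. The resulting completion satisfies $u(Q^+)\ge\frac12u(Q_1)+\frac12u(Q_2)$. So $U$ contains the midpoint of any two of its points and, being closed, is convex.

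By (2), $U$ is disjoint from the open convex set $O$ of vectors whose coordinates all exceed $-M$. There is therefore a vector $\theta\ne0$ with $\theta\cdot u\le\theta\cdot o$ for all $u\in U$ and $o\in O$. We have $\theta\ge0$, since otherwise $\theta\cdot o$ would be unbounded below. Scale $\theta$ so that its coordinates sum to 1. Then $\theta\cdot u\le-M$ on $U$.

Put $\lambda_D=\sum_C\theta_{CD}$ and $\mu_C=\sum_D\theta_{CD}$. For every completion,
$$Sim(\lambda,Q^+)-Sim(\mu,Q^+)=-\theta\cdot u(Q^+)\ge M.$$
Thus $lead(\lambda,\mu)\ge M$, as required. □

## 4 Recognizing Safe Termination

**Definition 5** *A nonempty set $S$ of classes satisfies the blend criterion (BC) if $bound(K,L)\ge0$ for all $K\in S$ and $L\ne K$, with strict inequality when $L\notin S$.*

If $t=1$ and each class has one case, blends are single cases, and the bound equals the margin for any measures. For standard measures and $S=sol(Q)$, BC is then McSherry's criterion. Indeed, two retrieved cases have nonnegative leads over each other exactly when they agree on the unanswered attributes, and a positive lead over a case not retrieved is dominance.

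Given a set $\Gamma$ of local measures, let SAFE$(\Gamma,t)$ be the following problem. The input is a library using measures from $\Gamma$, rational weights, and a query. The question is whether the dialogue can be safely terminated with some solution.

Answers and values in the input must have finite encodings, and we assume that the encodable ones are dense. That is, every answer is a limit of encodable answers, and every function $s(\cdot,y)$ is a uniform limit of such functions for encodable values. Finite domains satisfy this, as do the rational points of a box with rational corners when $s$ is jointly continuous. Completions still range over all answers.

We now show that any failure of mixability can simulate a Boolean variable. Bodirsky *et al.* [2012] similarly derive hardness from non-convexity, for semi-algebraic relations with rational witnesses. Their reduction can impose arbitrary rational linear equations. A comparison of two cases provides only one inequality, involving one advantage per attribute, and our measures need not be semi-algebraic. The extremal choice in Lemma 1 overcomes both difficulties. We write $\wedge$ for the coordinatewise minimum.

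**Lemma 1** *Suppose $s$ is not $t$-mixable. Then there are values $y_1,\dots,y_t$, a finite set $Z\subseteq Y$, and answers $p,q$ with the following property. Let $v(x)$ have coordinates $v_{(i,z)}(x)=\delta(x;y_i,z)$ for $1\le i\le t$ and $z\in Z$, and let $m=v(p)\wedge v(q)$. Then $v(p)\neq v(q)$, and any answers $x,x'$ with*
$$v(x)\ge m,\qquad v(x')\ge m,\qquad v(x)+v(x')\ge v(p)+v(q)\tag{3}$$
*satisfy $v(x)\wedge v(x')=m$.*

**Proof** Choose $x_1,x_2,T$ for which (1) has no solution, and list $T$ as $y_1,\dots,y_t$, with repetitions if necessary. For each $z$, the answers that satisfy (1) for this $z$ and all $y\in T$ form a closed set. These sets have empty intersection, so by compactness finitely many of them do. Let $Z$ index such a finite family. Then no answer $x$ has $2v(x)\ge v(x_1)+v(x_2)$.

The set
$$E=\{(x,x'):\ v(x)+v(x')\ge v(x_1)+v(x_2)\}$$
is nonempty and compact. Choose $(p,q)\in E$ to maximize the sum of the coordinates of $v(p)\wedge v(q)$. By the choice of $Z$, $v(p)\ne v(q)$. Any pair satisfying (3) lies in $E$ and has $v(x)\wedge v(x')\ge m$. Maximality forces equality. □

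**Lemma 2** *Suppose $s$ is not $t$-mixable. There is a constant $\varepsilon_0>0$, depending only on $s$ and $t$, for which the following holds. From a 3-CNF formula $\varphi$ one can construct in polynomial time a query and a library, with two classes $K$ and $L$, unit weights, and the measure $s$ on every attribute, such that:*

*(i) some completion has solution $\{K\}$;*

*(ii) if $\varphi$ is satisfiable, then $margin(K,L)\le0$;*

*(iii) if $\varphi$ is unsatisfiable, then $margin(K,L)\ge\varepsilon_0$;*

*(iv) $bound(K,L)\le0$.*

**Proof** Take the data of Lemma 1. After exchanging $p$ and $q$ if necessary, some coordinate $j^*$ has
$$g=v_{j^*}(p)-v_{j^*}(q)>0.$$
Let $\varphi$ have $n\ge1$ variables and three distinct literals in each clause.

*Head starts.* We can give any one case an extra similarity of $\delta(x;y,z)$ relative to all the others. To do so, add an attribute already answered with $x$, on which that case has the value $y$ and every other case has the value $z$. Repeating this, we can arrange that $Sim(C,Q)=c+h(C)$ for every case. Here $c$ is a common constant, and the *head start* $h(C)$ is any prescribed sum of advantages, at a cost of one attribute per term. Adding two cancelling terms $\delta(x;y,z)+\delta(x;z,y)$, with $y\ne z$, to each head start makes all case descriptions distinct.

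*The library.* There is one unanswered attribute for each of the $2n$ literals $\ell$, and we write $x_\ell$ for its answer in a completion. The class $L$ consists of $C_1,\dots,C_t$. The case $C_i$ has the value $y_i$ on every unanswered attribute, and
$$h(C_i)=n\,[\,\delta(p;y_1,y_i)+\delta(q;y_1,y_i)\,].$$

A *test* $(j,B,b)$ consists of a coordinate $j$, a set $B$ of literals, and a number $b$. Its *shortfall* in a completion is $b-\sum_{\ell\in B}v_j(x_\ell)$. We use the following tests:

- $(j,\{\ell\},m_j)$ for every coordinate $j$ and literal $\ell$;
- $(j,\{\xi,\neg\xi\},v_j(p)+v_j(q))$ for every coordinate $j$ and variable $\xi$;
- $(j^*,B,v_{j^*}(p)+2v_{j^*}(q))$ for every clause $B$.

For each test $(j,B,b)$, with $j=(i,z)$, the class $K$ contains $t$ cases $D$. Each has the value $z$ on the attributes in $B$, the value $y_i$ on the other unanswered attributes, and head start $h(C_i)+b$. Every head start is a sum of $O(n)$ advantages from a fixed finite list, so the construction takes polynomial time.

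The shortfall of the test equals $Sim(D,Q^+)-Sim(C_i,Q^+)$. Moreover, the score of $K$ is its largest similarity, because its cases come in equally similar groups of $t$, while the score of $L$ is its smallest similarity. Therefore
$$score(K,Q^+)-score(L,Q^+)\ \ge\ \text{the shortfall of any test}.\tag{4}$$

*(i)* Answer $q$ everywhere. A test of the second kind with $j=j^*$ has shortfall $g>0$, so the solution is $\{K\}$ by (4).

*(ii)* Given a satisfying assignment, answer $p$ for true literals and $q$ for false ones. Every $C_i$ then has the same similarity,
$$\sigma=c+n\,[\,s(p,y_1)+s(q,y_1)\,].$$
No test has positive shortfall, so no case in $K$ has similarity above $\sigma$. Hence $margin(K,L)\le0$.

*(iii)* Call an answer $x$ *high* if $v_{j^*}(x)\ge v_{j^*}(q)+g/4$. Since $m_{j^*}=v_{j^*}(q)$, Lemma 1 shows that every pair of high answers violates a coordinate of (3). The largest violation is a positive continuous function on the compact set of such pairs. It is therefore at least some $\varepsilon_1>0$, and we may take $\varepsilon_1\le g/4$.

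Suppose that in some completion every shortfall is below $\varepsilon_1$. By the tests of the first two kinds, no two complementary literals both have high answers. Every clause contains a literal with a high answer, since otherwise its shortfall would exceed $g-3g/4=g/4$. Making these literals true satisfies $\varphi$. So if $\varphi$ is unsatisfiable, every completion has a shortfall of at least $\varepsilon_1$, and $margin(K,L)\ge\varepsilon_1$ by (4).

*(iv)* Average over two completions, one answering $p$ everywhere and the other answering $q$ everywhere. Each $C_i$ has average similarity $\sigma$. The average shortfall of a test is
$$b-\tfrac12|B|\,(v_j(p)+v_j(q)),$$
which is at most 0 for all three kinds of test. Each case in $K$ thus has average similarity at most $\sigma$. For any blends $\lambda$ of $K$ and $\mu$ of $L$, one of the two completions therefore has $Sim(\lambda,Q^+)\le Sim(\mu,Q^+)$. Hence $bound(K,L)\le0$.

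*Encoding.* Finally, carry out the construction with $p$, $q$, the $y_i$ and the members of $Z$ replaced by close encodable approximations, fixed once for all formulas. Parts (i), (ii) and (iv) use nothing about these constants except $g>0$, which is preserved. Each shortfall depends on at most six advantages. Sufficiently close approximations therefore change every shortfall by at most $\varepsilon_1/2$, uniformly over formulas and completions. So (iii) holds with $\varepsilon_0=\varepsilon_1/2$. □

We can now state the main result.

**Theorem 2** *Fix $t\ge1$ and a set $\Gamma$ of local measures, each continuous in the answer on a compact answer domain.*

*(a) If every measure in $\Gamma$ is $t$-mixable, then in every library over $\Gamma$ the dialogue can be safely terminated with solution $S$ if and only if $S$ satisfies BC.*

*(b) Otherwise, BC is sufficient but not necessary for safe termination, and SAFE$(\Gamma,t)$ is coNP-hard. Both the failure and the hardness occur with two classes, unit weights, and the same measure on every attribute.*

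**Proof** Part (a), and sufficiency in (b), follow from Proposition 1 and Theorem 1. For the rest, apply Lemma 2 to a measure that is not $t$-mixable.

If $\varphi$ is unsatisfiable, termination with solution $\{K\}$ is safe by (iii), although BC fails by (iv). If $\varphi$ is satisfiable, one completion has solution $\{K\}$ by (i) and another has a solution containing $L$ by (ii), so termination is unsafe. Unsatisfiability of 3-CNF formulas is coNP-complete [Garey and Johnson, 1979], and hardness follows. □

In case (a), BC stops at the first safe point of the dialogue, whatever strategy is used to select attributes.

Hardness persists if, like McSherry, we insist that $S=sol(Q)$. Fix an advantage $\gamma=\delta(x;y,z)>0$ and an integer $N=O(n)$ with $N\gamma>2n+3$. Add to $K$ another $t$ cases that agree with $C_1$ on the literal attributes and have head start $N\gamma$. All other head starts are at most $2n+3$, so $sol(Q)=\{K\}$. Also add $N$ unanswered attributes on which the new cases have the value $z$ and all other cases have $y$. Answering $x$ to these makes the new cases tie with $C_1$, so (ii) still holds. Extra cases cannot lower the score of $K$, so (iii) also holds.

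To turn BC into an algorithm, we need access to the measures. We consider two forms of access.

- A measure is *polyhedral* if it has rational similarities, computable in polynomial time, on encodable arguments, and the following holds. Given values $y_1,\dots,y_r$, one can list in polynomial time finitely many polytopes, by their rational vertices, whose union is $\{(\delta(x;y_i,y_1))_{i\le r}:x\in X\}$. With rational data, this covers finite tables (points), squared difference on an interval (one segment), and continuous piecewise linear measures on a rectangle ($O(r)$ segments).
- A measure is *effectively Lipschitz* if $X$ is a box with rational corners, $s(\cdot,y)$ is Lipschitz uniformly in $y$, and $s$ can be evaluated at rational answers to within $\eta$ in time polynomial in the input length and $1/\eta$.

**Theorem 3** *Fix $t\ge1$ and a finite set $\Gamma$ of local measures.*

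*(a) Suppose they are all polyhedral. Then SAFE$(\Gamma,t)$ is in P if they are all $t$-mixable, and is coNP-complete otherwise.*

*(b) Suppose they are all effectively Lipschitz, and let $W=\sum_a w_a$. If they are all $t$-mixable, margins can be computed to within $\varepsilon$ in time polynomial in the input length and $W/\varepsilon$. Otherwise this is impossible unless P = NP.*

**Proof** (a) For each unanswered attribute, list the polytopes for the values of all the cases. Since $\lambda$ and $\mu$ both sum to 1, $s_a(x,\lambda)-s_a(x,\mu)$ is the inner product of $\lambda-\mu$ with the vector of advantages. Its minimum over $x$ is attained at a listed vertex. Introduce a variable $e_a$ bounded above by the inner product at each vertex. Maximizing
$$Sim(\lambda,Q)-Sim(\mu,Q)+\sum_{a\in A-A_Q} w_ae_a$$
is then a linear program of polynomial size whose value is $\max lead(\lambda,\mu)$. With $N$ cases, there are at most $N^{2t-1}$ choices of $(G,R)$ for each pair of classes. All bounds can thus be computed in polynomial time.

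The only candidate for $S$ is the solution of any one completion. Solutions depend only on differences of similarities, so $S$ can be computed by choosing one listed vertex per unanswered attribute. In the mixable case, Theorem 2(a) now gives a polynomial algorithm.

In general, Proposition 1 and (2) show that termination is unsafe exactly when there are $K\in S$, $L\ne K$, sets $G$ and $R$, and a completion with
$$\max_{C\in R,\,D\in G}\,[\,Sim(D,Q^+)-Sim(C,Q^+)\,]\le0,$$
strictly if $L\in S$. Guess $K,L,G,R$ and one polytope per unanswered attribute. Minimizing the left side over these polytopes is a linear program. The problem is therefore in coNP, and Theorem 2(b) gives completeness in the non-mixable case.

(b) Put $\eta=\varepsilon/(4W)$. In each box, choose a rational grid such that every answer has a grid point whose similarities differ from its own by at most $\eta$. The dimensions are fixed, so the grids have polynomial size. Restrict the unanswered attributes to the grids, and evaluate all similarities to within $\eta$. This changes every lead, and hence every bound, by at most $4\eta W=\varepsilon$. The modified bounds are computed by linear programming as above. In the mixable case, the original bounds equal the margins by Theorem 1.

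In the non-mixable case, the libraries of Lemma 2 have polynomially bounded $W$. Computing their margins to within a fixed $\varepsilon<\varepsilon_0/2$ would decide satisfiability. □

## 5 Which Measures Are Mixable?

### 5.1 Similarity Tables

Call an answer $x^*$ an *anchor* of the value $y$ if $\delta(x^*;y,z)\ge\delta(x;y,z)$ for all $x$ and $z$.

**Theorem 4** *Let $X$ and $Y$ be finite.*

*(a) A measure is 1-mixable if and only if every value has an anchor.*

*(b) A standard measure is 1-mixable if and only if it is regular.*

*(c) For $t\ge2$, a measure is $t$-mixable if and only if no advantage depends on the answer.*

**Proof** (a) An anchor of $y$ satisfies (1) for $T=\{y\}$. Conversely, fix $y$, let $v(x)=(\delta(x;y,z))_{z\in Y}$, and choose $p$ to maximize the sum of the coordinates of $v(p)$. Let $q$ be any answer. Repeated mixing with $p$ gives answers $q_1,q_2,\dots$ with
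$$v(q_i)\ge v(p)+2^{-i}\,(v(q)-v(p)).$$
Some answer $x$ occurs infinitely often in this sequence. Then $v(x)\ge v(p)$, so $v(x)=v(p)$ by maximality. The displayed inequality now gives $v(q)\le v(p)$. Hence $p$ is an anchor.

(b) Let $d=1-s$. If $x^*$ is an anchor of $y$, taking $x=y$ and $z=x^*$ gives $-d(x^*,y)\ge d(y,x^*)$, so $x^*=y$. And $y$ is its own anchor exactly when $d(y,z)\ge d(x,z)-d(x,y)$ for all $x$ and $z$, which is the triangle inequality.

(c) With $T=\{y,z\}$, condition (1) applies to both $\delta(\cdot\,;y,z)$ and its negative, and so holds with equality. The finite set $\{\delta(x;y,z):x\in X\}$ is then closed under midpoints, so it has one element. The converse is immediate. □

For rational standard tables and $t=1$, the triangle inequality is thus the exact condition for tractability, unless P = NP. One violated triangle makes the problem coNP-complete.

When $t=1$ and anchors exist, linear programming is unnecessary. Completing $Q$ with the anchors of the values of $C$ minimizes $Sim(D,Q^+)-Sim(C,Q^+)$ for all $D$ at once, so it suffices to examine one completion per case. For regular measures, this is the completion used in the proof of McSherry's [2003] Theorem 3.

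### 5.2 Numeric Attributes

Let $f:\mathbb R\to\mathbb R$ be three times continuously differentiable, with $f''>0$. For a compact interval $I$, define $s_I(x,y)=\alpha-\beta f(x-y)$ on $I\times I$, where $\alpha$ and $\beta>0$ scale the similarities into $[0,1]$. Part (a) below is a one-dimensional instance of the cross-curvature characterization of Kim and McCann [2012], for which we include a direct proof.

**Theorem 5** *(a) The measure $s_I$ is 1-mixable for every $I$ if and only if $\log f''$ is concave. (b) For $t\ge2$, it is $t$-mixable for every $I$ if and only if $\log f''$ is affine.*

**Proof** Condition (1) says that each $y\in T$ minimizes
$$H(z)=f(x-z)-\tfrac12f(x_1-z)-\tfrac12f(x_2-z)$$
over $I$. Let $\psi=f''\circ(f')^{-1}$, so that $\psi'(f'(u))=(\log f'')'(u)$.

For necessity, take any $x_1,x_2$ and an interval $I$ containing them and having 0 in its interior. With $T=\{0\}$ we obtain $H'(0)=0$ and $H''(0)\ge0$, that is,
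$$f'(x)=\tfrac12f'(x_1)+\tfrac12f'(x_2),\qquad f''(x)\ge\tfrac12f''(x_1)+\tfrac12f''(x_2).$$
So the continuous function $\psi$ is midpoint concave, hence concave, and $\log f''$ is concave.

If $t\ge2$, take $T=\{0,y\}$ for any $y\in I$. The first equation determines $x$ independently of $y$, and $H(y)=H(0)$. Thus $H$ is constant on $I$ and $H''(0)=0$. It follows that $\psi$, and therefore $\log f''$, is affine.

For sufficiency in (a), fix $y$ and $z$, and put $u=x-y$. Regard $f(x-z)-f(x-y)$ as a function of $\tau=f'(u)$. Its derivative is
$$\frac{f'(u+y-z)-f'(u)}{f''(u)}=\int_0^{y-z}\frac{f''(u+r)}{f''(u)}\,dr.$$
By log-concavity, the integrand is nonincreasing in $u$ for $r>0$ and nondecreasing for $r<0$. The integral is therefore nonincreasing for either sign of $y-z$, and the function is concave in $\tau$. Choose $x$ between $x_1$ and $x_2$ so that its value of $\tau$ is the mean of theirs. This choice does not depend on $z$, and it satisfies (1).

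For sufficiency in (b), $f(u)$ is an affine function plus a multiple of $u^2$ or of $e^{bu}$. Every advantage is then an affine function of $x$ or of $e^{bx}$, respectively. Averaging that quantity gives equality in (1). □

The measure $1-|x-y|$ on $[0,1]$ is regular, but it is not 2-mixable. For $x_1=0$, $x_2=1$ and $T=\{0,1\}$, condition (1) forces $x=\frac12$ and then fails for $y=0$ and $z=\frac12$.

Table 1 collects some consequences. The results of Barceló *et al.* [2025] quoted in Section 1 correspond to the two-valued instance of the first row, and to the third and fourth rows with the real line in place of $[0,1]$.

| Local dissimilarity (up to scaling) | $t=1$ | Fixed $t\ge2$ |
|---|---|---|
| Regular rational table, at least two values | P | coNP-complete |
| Standard rational table that is not regular, e.g. $(x-y)^2$ on $\{0,1,2\}$ | coNP-complete | coNP-complete |
| Absolute difference on $[0,1]$ | P | coNP-complete |
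| Squared difference on $[0,1]$ | P | P |
| $\log\cosh(x-y)$ | BC is exact | coNP-hard on some interval |
| $\sqrt{1+(x-y)^2}$ | coNP-hard on some interval | coNP-hard on some interval |

Table 1. Safe termination for some local measures.

### 5.3 The Number of Neighbors

Table 1 might suggest that all $t\ge2$ behave alike. In fact, tractability can be lost at any step.

**Theorem 6** *For every $t\ge1$ there is a polyhedral measure $s$ such that SAFE$(\{s\},t)$ is in P and SAFE$(\{s\},t+1)$ is coNP-complete.*

**Proof** Let the user rate each value in $Y=\{0,\dots,t\}$, giving 1 to the best and 0 to the worst. Formally,
$$X=\{x\in[0,1]^Y:\ \min_y x_y=0,\ \max_y x_y=1\},\qquad s(x,y)=x_y.$$
Since $X$ is a union of faces of a fixed cube, $s$ is polyhedral.

Given two answers and a set $T$ of at most $t$ values, choose $z_0\notin T$. The coordinates of the mean of the two answers span a range of at most 1. Lower coordinate $z_0$ until the range is exactly 1, then add a constant to all coordinates to obtain a point of $X$. No advantage of a value in $T$ has decreased, so $s$ is $t$-mixable.

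For the answers $x$ and $\mathbf 1-x$ with $T=Y$, condition (1) requires an answer whose coordinates are all equal. There is none, so $s$ is not $(t+1)$-mixable. Theorem 3(a) completes the proof. □

## 6 Conclusions

We have extended McSherry's termination theorem to libraries with many cases per class, and determined exactly how far the resulting criterion applies. Among additive measures that are continuous on compact answer domains, dominance between blends characterizes safe termination in every library precisely when the local measures are $t$-mixable. Every other measure makes the problem coNP-hard. For fixed $t$ and finite sets of polyhedral measures, the same condition separates P from coNP-completeness.

Our algorithms are polynomial for fixed $t$, but they do not retain the linear cost of the original test. The results also assume that answers to different questions can be combined freely. Constraints between answers, unbounded answer domains, and plurality voting among three or more classes remain to be classified.
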